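# Limited Storage Rescaling in Least-Squares SGD: A Nearly Tight Worst-Case Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Newton stochastic gradient algorithms such as SGD-QN replace the inverse Hessian by a cheap rescaling matrix, and in return need $k$ times more iterations than second-order SGD. We bound the best achievable $k$ for the last iterate on Gaussian least squares, in the worst case over Hessians of dimension $d$ and condition number $\kappa$. Each iteration uses one example and any symmetric positive semidefinite matrix that can be applied in $p$ linear operations, where $2d\le p\le d^2$. The matrices may depend on the Hessian, the iteration and the horizon, but not on the examples. For large $\kappa$, the answer is $\min\{\ln\kappa,\,d/\sqrt p\}$ up to a factor $O(\ln^{5/2}d)$. When $\kappa\to\infty$ and $p=o(d^2/(\ln^2\kappa\,\ln^5d))$, it is $(\frac14+o(1))\ln\kappa$, a value that scalar learning rates already attain.

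**Keywords:** stochastic gradient descent, preconditioning, lower bounds, random matrices

## 1. Introduction

Second-order *Stochastic Gradient Descent* (SGD) multiplies each gradient by the inverse Hessian. It is asymptotically efficient (Fabian, 1973), but an iteration costs order $d^2$ operations. Bordes et al. (2009, Section 2.3) observe that a cheaper rescaling matrix only multiplies the number of iterations by a constant $k$, and recommend balancing this constant against the cost of an iteration. Their diagonal algorithm SGD-QN (see also Bordes et al., 2010) and the low rank algorithm oLBFGS (Schraudolph et al., 2007) are two such compromises. We ask how good the best compromise can be.

Several lines of work bear on this question. *Learning rate schedules* affect $k$ strongly. For least squares, polynomial decay loses a factor of the order of the condition number, while schedules that know the horizon lose at most a multiple of its logarithm (Ge et al., 2019; Pan et al., 2022). *Lower bounds for preconditioned SGD* show that a badly chosen fixed matrix is harmful (Vary et al., 2026), but do not exclude a good cheap one. *Structured preconditioners* can be nearly optimized within certain families (Jambulapati et al., 2023), and particular families are known to cluster eigenvalues poorly (Serra Capizzano and Tyrtyshnikov, 2000). *Averaging* (Polyak and Juditsky, 1992) and *mini-batch Newton methods* (Godichon-Baggioni et al., 2026) reach $k=1$ at linear cost per example by changing the form of the algorithm, and our bounds do not apply to them. We know of no earlier lower bound that covers all cheap matrices and lets them vary over time.

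This paper makes three contributions:

1. We construct a Hessian whose spectrum no cheap positive semidefinite matrix can cluster. The proof rests on a concentration inequality for functions of a Gaussian matrix that are Lipschitz with respect to rank.

2. We show that a spread spectrum slows down the last iterate of least-squares SGD under every predetermined sequence of such matrices, commuting or not. The bound extends to matrices computed from past patterns, provided they decay fast enough.

3. We give two schedules that match the lower bound. One matches its leading constant when $p$ is small. Together they match it up to a factor $O(\ln^{5/2}d)$ for $2d\le p\le d^2$.

Section 2 states the trade-off. Sections 3 and 4 derive the lower bound, and Section 5 describes the schedules. The longer proofs are in the appendices.

## 2. Analysis

Throughout, $C$ denotes a positive absolute constant whose value may change. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

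### 2.1 Rescaled SGD for Least Squares

The examples are independent, with patterns $x_t\sim\mathcal N(0,H)$, $H\succ0$, and labels $y_t=x_t^\top w^*+\xi_t$. The noise $\xi_t\sim\mathcal N(0,1)$ is independent of $x_t$. The excess mean squared test error of $w$ is $\|w-w^*\|_H^2=(w-w^*)^\top H(w-w^*)$. We study the update

$$w_{t+1}=w_t-B_t\,(x_t^\top w_t-y_t)\,x_t,\qquad t=0,\dots,T-1. \tag{1}$$

The matrices $B_t$ are symmetric positive semidefinite and include the learning rate. A *schedule* is a deterministic sequence of such matrices, which may depend on $H$ and $T$. Its risk is

$$R_T=\sup_{\|w_0-w^*\|_H\le1}\mathbb E\,\|w_T-w^*\|_H^2 .$$

Put $v_t=H^{1/2}(w_t-w^*)$, $z_t=H^{-1/2}x_t$ and $A_t=H^{1/2}B_tH^{1/2}$. Then $v_{t+1}=(I-A_tz_tz_t^\top)v_t+\xi_tA_tz_t$. By the Gaussian fourth moment formula, $\Sigma_t=\mathbb E\,v_tv_t^\top$ obeys

$$\Sigma_{t+1}=(I-A_t)\Sigma_t(I-A_t)+A_t\Sigma_tA_t+(1+\operatorname{tr}\Sigma_t)A_t^2 . \tag{2}$$

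The behavior under $1/t$ decay is classical. We need the following version.

**Lemma 1** *Let $A_t=A/(t+t_0)$, where $t_0>0$ and the nonzero eigenvalues of $A$ exceed $1/2$. Let $P$ project onto the range of $A$, and put $\delta=\operatorname{tr}((I-P)\Sigma_0)$. On this range,*

$$t\,P\Sigma_tP\to(1+\delta)A^2(2A-I)^{-1},$$

*uniformly over bounded sets of $\Sigma_0\succeq0$.*

**Proof** The vector $(I-P)v_t$ is constant. Taking traces in (2) on the range of $A$ gives $\operatorname{tr}P\Sigma_t=O(1/t)$. In an eigenbasis of $A$, with eigenvalues $a_i$, entry $(i,j)$ of $P\Sigma_tP$ satisfies

$$u_{t+1}=\big(1-\alpha/t+O(t^{-2})\big)u_t+(\beta+o(1))/t^2 .$$

Here $\alpha=a_i+a_j>1$, and $\beta$ is $(1+\delta)a_i^2$ on the diagonal and zero elsewhere. Such recursions satisfy $tu_t\to\beta/(\alpha-1)$ (Chung, 1954). Uniformity holds because $\Sigma_t$ is affine in $\Sigma_0$. ∎

In particular, second-order SGD, for which $A=I$, has $R_T\sim d/T$.

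### 2.2 The Cost of a Rescaling Matrix

A *linear straight-line program* is a list of instructions $u\leftarrow\alpha u'+\beta u''$. The constants $\alpha,\beta$ are arbitrary reals. The operands and the outputs are input coordinates or results of earlier instructions.

Let $\mathcal B_p$ consist of the positive multiples of the symmetric positive semidefinite matrices $B$ for which $x\mapsto Bx$ has a program with at most $p$ instructions. Diagonal matrices need $p=d$, matrices with $s$ nonzero entries need $p=O(d+s)$, and LBFGS matrices with memory $r$ need $p=O(rd)$. Kronecker products, fast transforms and sparse triangular solves also fit the definition. Finding the program is free of charge.

The quantity we want is

$$k(d,\kappa,p)=\sup_{\operatorname{cond}(H)\le\kappa}\ \limsup_{T\to\infty}\ \inf_{B_0,\dots,B_{T-1}\in\mathcal B_p}\ \frac Td\,R_T .$$

### 2.3 The Size of the Constant Factor

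From now on, $d\ge2$ and $\ln\kappa\ge16$. With $C_1$ a sufficiently large absolute constant, define

$$L=\ln\kappa-2\ln\ln\kappa-9,\qquad L'=\ln\kappa+2\ln\ln\kappa+9,\qquad \Delta_p=C_1\sqrt p\,\ln^{5/2}d .$$

Note that $L\ge1$.

**Theorem 2** *For $2d\le p\le d^2$,*

$$\frac14\left(\frac1L+\frac{\Delta_p}{d}\right)^{-1}\ \le\ k(d,\kappa,p)\ \le\ \min\left\{\frac{L'}4,\ \frac{4d}{\sqrt p}\right\}.$$

*The upper bound $L'/4$ is achieved with scalar matrices $B_t=\eta_tI$.*

The two sides differ by a factor $O(\ln^{5/2}d)$ at most. Two consequences follow by substitution.

**Corollary 3** *If $\kappa\to\infty$ and $2d\le p=o(d^2/(\ln^2\kappa\,\ln^5d))$, then $k(d,\kappa,p)=(\frac14+o(1))\ln\kappa$.*

**Corollary 4** *If $2d\le p\le d^2$ and $\ln\kappa\le\sqrt d/\ln^{5/2}d$, then $p\,k(d,\kappa,p)\ge C^{-1}\sqrt{p/d}\;d\ln\kappa$.*

In the range of Corollary 3, cheap matrices do not even improve the leading constant of first-order SGD. Corollary 4 concerns the training time, which is proportional to $pk$. Scalar rates achieve $pk=O(d\ln\kappa)$. Under the hypothesis of the corollary, spending $p\gg d$ operations per iteration therefore makes the worst-case training time longer.

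| Rescaling | Cost of one iteration | Best worst-case factor |
|---|---|---|
| $B/(t+t_0)$, $B$ fixed | $p=o(d^2/\ln^5d)$ | $\kappa^{1-o(1)}$ |
| Any schedule | $p=o(d^2/(\ln^2\kappa\ln^5d))$ | $(\frac14+o(1))\ln\kappa$ |
| Any schedule | $p\le d^2$ | $\min\{\ln\kappa,d/\sqrt p\}$, within $O(\ln^{5/2}d)$ |
| $H^{-1}/(t+t_0)$ | $d^2$ | $1$ |

Table 1: Iterations of (1) relative to second-order SGD, for $p\ge2d$ and $\kappa\to\infty$. The first row assumes that the eigenvalues of $BH$ exceed $1/2$ (Corollary 6).

## 3. Cheap Matrices Cannot Cluster the Spectrum

A matrix with condition number $\kappa$ and geometrically spaced eigenvalues has about $d/\ln\kappa$ eigenvalues per unit of logarithmic scale. For a suitable Hessian, no cheap rescaling raises this density appreciably anywhere.

**Theorem 5** *There is a matrix $H\succ0$ with $\operatorname{cond}(H)\le\kappa$ such that, for all $p\ge d$, all $B\in\mathcal B_p$ and all $0<a<b$, the number of eigenvalues of $BH$ in $(a,b]$ is at most*

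$$\frac dL\ln\frac ba+\Delta_p .$$

Appendix A contains the proof. Nothing is assumed about the norm, rank or conditioning of $B$. A term of order $\sqrt p$ is necessary for $p\le d^2$: inverting an $s\times s$ principal block of $H$ gives a matrix $B$ of cost at most $d+s^2$ for which $BH$ has $s$ eigenvalues equal to one.

Theorem 5 already settles the case of a fixed rescaling matrix, which is the case analyzed by Bordes et al. (2009).

**Corollary 6** *Let $H$ be as in Theorem 5 and $p\ge d$. Let $B_t=B/(t+t_0)$, where $B\in\mathcal B_p$ and all eigenvalues $a_i$ of $BH$ exceed $1/2$. Then*

$$\lim_{T\to\infty}\frac TdR_T=\frac1d\sum_i\frac{a_i^2}{2a_i-1}\ \ge\ \frac{\exp\big(L(1-\Delta_p/d)\big)}{4eL}.$$

**Proof** The equality is Lemma 1. Define $b$ by $\ln(2b)=L(1-\Delta_p/d)-1$, so that the claimed bound is $b/(2L)$. Each summand is at least $\max\{1,a_i/2\}$, which settles the case $b\le1/2$. Otherwise at most $d-d/L$ eigenvalues lie in $(1/2,b]$, so at least $d/L$ of them exceed $b$. ∎

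For comparison, $B=I/\lambda_{\min}(H)$ always gives a factor of at most $\kappa$.

## 4. A Spread Spectrum Slows Down Every Schedule

Time-varying matrices could conceivably cooperate, each one treating directions that the others neglect. The next theorem limits this effect using only their individual spectra.

**Theorem 7** *Let $H\succ0$ be arbitrary, and suppose that a schedule satisfies*

$$\frac1T\sum_{t<T}\operatorname{tr}\big(sA_te^{-sA_t}\big)\le\rho\qquad\text{for all }s>0 .$$

*If $\theta=2+4\rho T/d\ge16$, then $R_T\ge(1-e^{1-\theta/d})\,d/\theta$.*

The proof, in Appendix B, shows that the potential $\operatorname{tr}e^{-\theta\Sigma_t}$ can only grow slowly.

To apply the theorem, take $H$ from Theorem 5, $B\in\mathcal B_p$ and $A=H^{1/2}BH^{1/2}$. For $0<y<1/e$, the set $\{a>0:ae^{-a}>y\}$ is an interval. Its logarithmic length $\ell(y)$ satisfies $\int_0^{1/e}\ell(y)\,dy=\int_0^\infty ae^{-a}\,da/a=1$. Hence

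$$\operatorname{tr}(Ae^{-A})\le\int_0^{1/e}\Big(\frac dL\,\ell(y)+\Delta_p\Big)dy\le\frac dL+\Delta_p . \tag{3}$$

Since $\mathcal B_p$ is closed under scaling, Theorem 7 applies with $\rho=d/L+\Delta_p$. Its lower bound on $TR_T/d$ tends to $d/(4\rho)$. This proves the lower bound of Theorem 2.

Occasional expensive iterations do not help. If $B_t\in\mathcal B_{p_t}$ with $p_t\ge d$, concavity of the square root gives the same bound with $p$ equal to the average of the $p_t$.

The bound also extends to matrices estimated from the patterns.

**Theorem 8** *Let $H$ be as in Theorem 5 and $p\ge d$. Let each $B_t\in\mathcal B_p$ be a measurable function of $x_0,\dots,x_{t-1}$. Assume $\|B_t\|\le c_0(t+1)^{-\gamma}$, where the constants $c_0$ and $\gamma>3/4$ do not depend on $T$. Then*

$$\liminf_{T\to\infty}\frac TdR_T\ge\frac14\Big(\frac1L+\frac{\Delta_p}d\Big)^{-1}.$$

This is relevant to secant methods. In (1), the displacement $w_{t+1}-w_t$ and the gradient difference on the same example are both the residual times a vector determined by $B_t$ and $x_t$. The residual cancels in the coordinate ratios of SGD-QN and in the BFGS formula. By induction, these rules produce matrices that depend on past patterns only. Theorem 8 covers them when they are used in (1) with gain $1/(t+t_0)$ and are kept bounded and positive semidefinite.

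## 5. Two Matching Schedules

We now prove the upper bounds of Theorem 2. By scaling, assume $I\preceq H\preceq\kappa I$.

### 5.1 Scalar Rates

The following refinement of the geometric decay of Ge et al. (2019) gives the constant $1/4$. Fix $\epsilon\in(0,1)$ and $M>0$, and put

$$\delta=\frac1{\ln\kappa},\qquad q(\tau)=\Big(\tau+\frac\delta\kappa\Big)(1+\delta\tau),\qquad J=\int_0^M\frac{d\tau}{q(\tau)}\le\frac{\ln(\kappa/\delta^2)}{1-\delta^2/\kappa}.$$

Let $\tau(u)$ solve $\tau'=-Jq(\tau)$ with $\tau(0)=M$. Then $\tau(1)=0$. Set $\eta=-\tau'$.

Use $B_t=I/(t+1)$ for the first $\lfloor\epsilon T\rfloor$ iterations. By Lemma 1, the error is then $O(1/T)$. For the remaining $N$ iterations, use the rates $\eta(j/N)/N$, $j=0,\dots,N-1$. By (2), the error stays $O(1/T)$.

Along an eigenvector of $H$ with eigenvalue $\lambda$, recursion (2) for $N\Sigma_t$ is now an Euler scheme, with local error $O(N^{-2})$, for

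$$y'=-2\eta\lambda y+\eta^2\lambda^2 .$$

The initial value $y(0)$ is bounded independently of $M$ and $T$, and

$$y(1)=e^{-2\lambda M}y(0)+J\int_0^Mq(\tau)\lambda^2e^{-2\lambda\tau}d\tau .$$

The integral is at most

$$\frac{\delta\lambda}{2\kappa}+\frac{1+\delta^2/\kappa}4+\frac\delta{4\lambda}\le\frac14+\delta .$$

Letting $T\to\infty$, then $M\to\infty$, then $\epsilon\to0$ gives

$$k\le\frac{(\ln\kappa+2\ln\ln\kappa)(1/4+\delta)}{1-\delta^2/\kappa}\le\frac{L'}4 .$$

### 5.2 One Dense Block at a Time

The second schedule removes the dependence on $\kappa$. It uses two time scales, in the spirit of Konda and Tsitsiklis (2004).

Split the coordinates into $m=\lceil d/s\rceil$ blocks of sizes $d_j\le s=\lfloor\sqrt{p/2}\rfloor$. Then $m\le4d/\sqrt p$. Let $E_j$ be the span of the columns of $H^{1/2}$ in the first $j$ blocks, and let $\Pi_j$ project onto $E_j\cap E_{j-1}^\perp$. These projectors sum to $I$. Let $Y_j$ collect the columns of $H^{1/2}$ in block $j$, and put $S_j=Y_j^\top\Pi_jY_j$. This is the Schur complement of block $j$ of $H$ with respect to the earlier blocks.

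Run $m$ phases of $\lfloor T/m\rfloor$ iterations, in the order $j=m,\dots,1$, and use $B_t=0$ for any leftover iterations. Iteration $i\ge1$ of phase $j$ uses $B^{(j)}/i$, where

$$B^{(j)}=\operatorname{diag}\big(\mu I,\ S_j^{-1},\ 0\big)$$

on the earlier blocks, block $j$ and the later blocks respectively. The cost is at most $d+s^2\le p$.

The matrix $A=H^{1/2}B^{(j)}H^{1/2}$ has range $E_j$. Since $\Pi_jY_jS_j^{-1}Y_j^\top\Pi_j=\Pi_j$, on $E_{j-1}\oplus\operatorname{range}\Pi_j$ it has the form

$$A=\begin{pmatrix}\mu K+U&V\\V^\top&I\end{pmatrix},$$

where $K\succ0$, $U$ and $V$ do not depend on $\mu$. Schur complements show that $2A-I\succ0$ on $E_j$ for large $\mu$, and that $(2A-I)^{-1}\to\Pi_j$ as $\mu\to\infty$. Therefore

$$\operatorname{tr}\big[\Pi_jA^2(2A-I)^{-1}\big]=\operatorname{tr}\Big[\Pi_j\Big(\frac A2+\frac I4+\frac{(2A-I)^{-1}}4\Big)\Big]\longrightarrow d_j .$$

In the first phase $A$ has full rank. By Lemma 1, the total error is thus $O(1/T)$ at the end of every phase. The same lemma shows that, at the end of phase $j$, $T\,\mathbb E\|\Pi_jv\|^2$ tends to a limit that approaches $md_j$ as $\mu\to\infty$. Later phases move $v$ within $E_{j-1}$ and leave $\Pi_jv$ unchanged. Summing over $j$ gives $k\le m$, which completes the proof of Theorem 2.

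## 6. Conclusion

For the last iterate of (1), a predetermined schedule with $p$ operations per iteration achieves at best a worst-case factor of about $\min\{\ln\kappa,d/\sqrt p\}$. For moderate $p$, a substantial advantage over the best scalar schedule must therefore come from something else. It may come from structure in the Hessian, such as badly scaled features, or from the transient regime, or from not knowing the horizon.

The factor $\ln^{5/2}d$ between our bounds remains for large $p$. We have not treated nonsymmetric matrices, or matrices that depend on the labels, as those of AdaGrad do.

## Appendix A. Proof of Theorem 5

Put $g=L/d\ge1/d$ and $n=d+\lfloor d/L\rfloor\le2d$. Let $\omega_j=e^{-gj}$ and $W=\operatorname{diag}(\omega_1,\dots,\omega_n)$. Let $G$ be a $d\times n$ matrix of independent standard Gaussians, and set

$$H=GWG^\top .$$

For $B\succeq0$, let $N_B$ be the number of eigenvalues of $B^{1/2}HB^{1/2}$ greater than one, and let $\nu(B)=\mathbb EN_B$. We first control $\nu$, and then the deviations $N_B-\nu(B)$ uniformly over $\mathcal B_p$.

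### A.1 The Expected Spectrum

**Lemma 9** *For every $B\succeq0$, $\ \nu(B)\le\nu(e^gB)\le\nu(B)+1$.*

**Proof** The first inequality is clear. With $G_j$ denoting the columns of $G$, the matrix

$$H'=\sum_{j=2}^n\omega_{j-1}G_jG_j^\top+\omega_nG_1G_1^\top$$

has the same law as $H$, and $e^gH\preceq H'+G_1G_1^\top$. A rank one term raises the count by at most one. ∎

### A.2 Concentration with Respect to Rank

Rank inequalities combined with bounded differences give fluctuations of order $\sqrt d$ for eigenvalue counts (see Guntuboyina and Leeb, 2009). That is too weak for a union bound over $d^{Cp}$ matrices. The following lemma gives polylogarithmic fluctuations after a very slight smoothing.

**Lemma 10** *Let $f:\mathbb R^{d\times n}\to[0,3d]$ be Borel, with $|f(X+U)-f(X)|\le1$ whenever $U$ has rank one. For $\tau>0$, put $F(X)=\mathbb Ef(X+\tau G')$, where $G'$ is a copy of $G$. Then, for $s>0$,*

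$$\mathbb P\big(|F(G)-\mathbb EF(G)|\ge s\big)\le2\exp\Big(-\frac{s^2}{C\ln^3d\,\ln(1+\tau^{-2})}\Big).$$

**Proof** We first show that $M=\mathbb E[f(G)G]$ satisfies

$$\|M\|_F^2\le C\ln^3d . \tag{4}$$

Write the singular value decomposition $M=\sum_im_iu_iv_i^\top$ with $m_1\ge\dots\ge m_d$, and fix $r\le d$. For $\sigma$ uniform in $\{\pm1\}^r$, let

$$U_\sigma=\frac1r\Big(\sum_{i\le r}\sigma_iu_i\Big)\Big(\sum_{i\le r}\sigma_iv_i\Big)^{\!\top}.$$

This matrix has rank one and unit Frobenius norm. For complex $\zeta$, define

$$\Lambda_\zeta=\mathbb E_\sigma\exp\big(\zeta\langle G,U_\sigma\rangle-\zeta^2/2\big),\qquad\varphi(\zeta)=\mathbb E\big[f(G)(\Lambda_\zeta-1)\big].$$

The function $\varphi$ is entire, and $\varphi'(0)=(m_1+\dots+m_r)/r\ge m_r$. For real $\zeta$, a Gaussian change of mean gives $\varphi(\zeta)=\mathbb E[f(G+\zeta U_\sigma)-f(G)]$, so $|\varphi(\zeta)|\le1$.

For complex $|\zeta|\le R=\sqrt r/2$, with $\sigma'$ an independent copy of $\sigma$,

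$$\mathbb E|\Lambda_\zeta|^2=\mathbb E_{\sigma,\sigma'}\exp\big(|\zeta|^2(\sigma^\top\sigma'/r)^2\big)\le(1-2|\zeta|^2/r)^{-1/2}\le\sqrt2 ,$$

because $\sigma^\top\sigma'/r$ is sub-Gaussian with variance proxy $1/r$. Since $\mathbb E\Lambda_\zeta=1$, the Cauchy–Schwarz inequality gives $|\varphi|\le3d$ on this disc.

Truncate the Taylor series of $\varphi$ at degree $q=\lceil\log_2(3d)\rceil$. By Cauchy's estimates, the remainder on $[-R/2,R/2]$ is at most $3d\,2^{-q}\le1$. The truncated series is thus bounded by $2$ on this interval. Bernstein's inequality says that a polynomial of degree $q$ bounded by $b$ on $[-a,a]$ has derivative at most $qb/a$ at zero. Hence $m_r\le8q/\sqrt r$. Summing the squares over $r$ proves (4).

We finish with the Brownian argument of Cirel'son et al. (1976). For $t\in[0,1]$, let $a_t=(1+\tau^2-t)^{1/2}$ and $u(t,X)=\mathbb Ef(X+a_tG')$. Then

$$\nabla u(t,X)=a_t^{-1}\,\mathbb E[f(X+a_tG')G'] .$$

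The function $f(X+a_t\,\cdot)$ satisfies the hypotheses on $f$, so (4) gives $\|\nabla u\|_F^2\le Ca_t^{-2}\ln^3d$.

Let $X_t$ be a standard Brownian motion in $\mathbb R^{d\times n}$. By Itô's formula, $u(t,X_t)$ is a continuous martingale from $\mathbb EF(G)$ to $F(X_1)$. Its quadratic variation is at most $C\ln^3d\,\ln(1+\tau^{-2})$. The exponential martingale inequality gives the claim. ∎

### A.3 A Stable Formula for the Count

Both $B$ and $W$ can be very badly conditioned. We therefore express $N_B$ through bounded matrices that need only be known to a precision polynomial in $1/d$.

Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $B$, and let $r$ be the number of $i\le d$ with $b_i\omega_i\ge1$. Put $c=\min\{b_r,1/\omega_{r+1}\}$, with $b_0=\infty$. Then $b_i/c$ and $c\,\omega_i$ are at least one for $i\le r$, and at most one for $i>r$. Define

$$S=\big(B(B+cI)^{-1}\big)^{1/2},\qquad V=\big(cW(I+cW)^{-1}\big)^{1/2},$$

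$$Q_B(G)=\begin{pmatrix}S^2-I&SGV\\VG^\top S&V^2-I\end{pmatrix}.$$

Let $n_+$ count positive eigenvalues, and let $D=\operatorname{diag}(I-S^2,I-V^2)$. For $\gamma<1$, the lower right block of $Q_B+\gamma D$ is negative definite. Its Schur complement is congruent to $B^{1/2}HB^{1/2}-(1-\gamma)^2I$. Hence

$$n_+(Q_B+\gamma D)=N_{B/(1-\gamma)^2}. \tag{5}$$

In particular $n_+(Q_B)=N_B$. Set $K=6d^3$ and $\epsilon=1/(200K^5)$.

**Lemma 11** *For each $B\succeq0$, with probability at least $1-1/(3d)$, we have $\|G\|\le K$ and*

$$N_{e^{-g}B}\le n_+(Q_B-\epsilon I)\le n_+(Q_B+\epsilon I)\le N_{e^gB}.$$

**Proof** By rotation invariance, take $B=\operatorname{diag}(b_i)$. Let $G_{[r]}$ be the leading $r\times r$ block of $G$. Markov's inequality gives

$$\mathbb P(\|G\|>K)\le2d^2/K^2=1/(18d^4).$$

The norm of a row of $G_{[r]}^{-1}$ is the reciprocal of the distance from a column of $G_{[r]}$ to the span of the others. This distance is distributed as $|\mathcal N(0,1)|$, so $\mathbb P(\|G_{[r]}^{-1}\|>K)\le r^{3/2}/K$. With the stated probability, both norms are thus at most $K$. We work on this event and write $Q=Q_B$.

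We claim that

$$Q^2+D\succeq I/(25K^4). \tag{6}$$

Let $z^\top(Q^2+D)z=\delta^2$. Split $z=z'+z''$, where $z'$ holds the first $r$ coordinates of each of the two blocks. The diagonal entries of $D$ on the other coordinates are at least $1/2$, so $\|z''\|\le\sqrt2\delta$.

The off-diagonal part $O=Q+D$ satisfies $\|O\|\le K$ and $\|Oz\|\le2\delta$. Therefore $\|Oz'\|\le(2+\sqrt2K)\delta\le2K\delta$. The first $r$ diagonal entries of $S$ and $V$ are at least $1/\sqrt2$. So the compression of $O$ to the coordinates of $z'$ has all singular values at least $1/(2K)$. This gives $\|z'\|\le4K^2\delta$ and $\|z\|\le5K^2\delta$, proving (6).

Take $\gamma=1/(2K)$. Since $\|Q\|\le2K$, every eigenvalue $x\ge-\epsilon$ of $Q$ satisfies $x\ge\gamma x^2-2\epsilon$. For a unit vector $z$ in the span of the corresponding eigenvectors,

$$z^\top(Q+\gamma D)z\ge\gamma\,z^\top(Q^2+D)z-2\epsilon\ge2\epsilon>0 .$$

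Hence $n_+(Q+\epsilon I)\le n_+(Q+\gamma D)$. Likewise, $Q-\gamma D$ is negative definite on the span of the eigenvectors with $x\le\epsilon$, so $n_+(Q-\gamma D)\le n_+(Q-\epsilon I)$. Now use (5), together with $(1-\gamma)^{-2}\le e^g$ and $(1+\gamma)^{-2}\ge e^{-g}$. ∎

### A.4 Counting the Cheap Matrices

This step is a parameter count, as in the theory of matrix rigidity (Valiant, 1977). We use the theorem of Warren (1968) in the form given by Goldberg and Jerrum (1995): $m$ real polynomials of degree at most $q$ in $\ell\le m$ variables take at most $(8eqm/\ell)^\ell$ sign patterns in $\{-,0,+\}^m$.

**Lemma 12** *For $d\le p\le d^2$, the set $\mathcal B_p$ can be split into at most $d^{Cp}$ classes such that $\|Q_B(X)-Q_{B'}(X)\|\le\epsilon/4$ whenever $B,B'$ are in the same class and $\|X\|\le K$.*

**Proof** There are at most $(d+p)^{2p+d}$ ways to choose the operands and outputs of a program. Fix one. Then $B=\beta B^\circ$, where the entries of $B^\circ$ are polynomials of degree at most $p$ in $2p$ constants. Treat $c/\beta$ and $c$ as two more variables. The entries of $S^2$ and $V^2$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $dp$, with positive denominators.

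Put $\eta=\epsilon/(12K)$, and compare each entry with all points of a grid of mesh $\eta^2/d$ in $[-1,1]$. The number of comparisons is polynomial in $d$, so Warren's theorem allows at most $d^{Cp}$ outcomes. These outcomes define the classes.

Within a class, $S^2$ and $V^2$ vary by at most $\eta^2$ in operator norm. Since $\|Y^{1/2}-Z^{1/2}\|\le\|Y-Z\|^{1/2}$ for $Y,Z\succeq0$, the matrices $S$ and $V$ vary by at most $\eta$. Hence $Q_B(X)$ varies by at most $\eta^2+2K\eta\le\epsilon/4$. ∎

### A.5 Completing the Proof

For $p>d^2$ the theorem is trivial, because $\Delta_p\ge d$. Fix $p\le d^2$ and a representative $B'$ of a class. Define

$$f_\pm(X)=n_+\big(Q_{B'}(X)\pm\tfrac\epsilon2I\big).$$

A rank one change of $X$ adds to $Q_{B'}(X)$ a matrix with at most one positive and one negative eigenvalue. So $f_\pm$ satisfy the hypotheses of Lemma 10. Let $F_\pm$ be their smoothings with $\tau=\epsilon/(4K)$.

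Except with probability $1/(3d)$, the perturbation $\tau G'$ moves $Q_{B'}$ by at most $\epsilon/4$. All counts are at most $3d$. Therefore, at every $X$,

$$n_+(Q_{B'}+\tfrac\epsilon4I)-1\le F_+\le n_+(Q_{B'}+\epsilon I)+1,$$

$$n_+(Q_{B'}-\epsilon I)-1\le F_-\le n_+(Q_{B'}-\tfrac\epsilon4I)+1 .$$

We now collect three facts, valid for every $B$ in the class of $B'$.

- By Lemma 12, $F_-(G)-1\le N_B\le F_+(G)+1$ whenever $\|G\|\le K$.
- By Lemmas 9 and 11, $\mathbb EF_+(G)\le\nu(B')+3$ and $\mathbb EF_-(G)\ge\nu(B')-3$.
- On the event of Lemma 11 for $B'$, we have $N_{e^{-g}B'}\le N_B\le N_{e^gB'}$. Hence $|\nu(B)-\nu(B')|\le2$.

Since $\ln(1+\tau^{-2})\le C\ln d$, Lemma 10 bounds the tails of $F_\pm(G)$ by $2\exp(-s^2/(C\ln^4d))$. Let $s_p$ be a large constant multiple of $\sqrt p\ln^{5/2}d$. Take a union bound over all classes and all $d\le p\le d^2$, and add the event $\|G\|>K$. With probability at least $1-d^{-3}$,

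$$|N_B-\nu(B)|\le s_p+6\qquad\text{for all such }p\text{ and all }B\in\mathcal B_p . \tag{7}$$

The number of eigenvalues of $BH$ in $(a,b]$ is $N_{B/a}-N_{B/b}$. By (7) and Lemma 9, it is at most $g^{-1}\ln(b/a)+2s_p+13$. This is the required bound when $C_1$ is large enough.

It remains to control the condition number. Chen and Dongarra (2005) prove that, for $n\ge d\ge2$,

$$\mathbb E\ln\operatorname{cond}(G)<\mu:=\ln\frac n{n-d+1}+2.258 .$$

Here $n/(n-d+1)\le\min\{d,2L\}$. By Markov's inequality, $\ln\operatorname{cond}(G)\le\mu+1$ with probability at least $1/(\mu+1)>d^{-3}$. So some $G$ satisfies both this inequality and (7). For that $G$,

$$\ln\operatorname{cond}(H)\le gn+2(\mu+1)\le L+2\ln L+9\le\ln\kappa .\qquad∎$$

## Appendix B. Proofs of Theorems 7 and 8

Let $\Psi(\Sigma)=\operatorname{tr}e^{-\theta\Sigma}$. This function is decreasing in the semidefinite order.

**Lemma 13** *Let $\theta\ge16$ and $\beta=(\theta-2)/2$. For all $\Sigma\succeq0$ and $A\succeq0$,*

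$$\Psi\big((I-A)\Sigma(I-A)+A^2\big)\le\Psi(\Sigma)+\frac2e\operatorname{tr}(Ae^{-\beta A}).$$

**Proof** The map $\Sigma\mapsto(I-A)\Sigma(I-A)+A^2$ is the composition of the corresponding maps for the rank one terms in the spectral decomposition of $A$. So take $A=aP$, with $P=uu^\top$, $\|u\|=1$ and $a>0$. By continuity, assume $a\ne1$.

Put $c=-\ln|1-a|$. After conjugation by the reflection $I-2P$ when $a>1$, the new matrix is

$$\Sigma'=e^{-cP}\Sigma e^{-cP}+a^2P .$$

If $a\ge2$, then $c\le0$. The first term has the same eigenvalues as $\Sigma^{1/2}e^{-2cP}\Sigma^{1/2}\succeq\Sigma$, so $\Psi(\Sigma')\le\Psi(\Sigma)$.

If $a<2$, then $c>0$. Put $m(s)=a/2+a^3s$ and solve

$$\dot X(s)=-PX-XP+2m(c-s)P,\qquad X(0)=\Sigma .$$

We obtain $X(c)=e^{-cP}\Sigma e^{-cP}+P\int_0^c2m(s)e^{-2s}ds$. The integral is at most $\frac a2(2a-a^2)+\frac{a^3}2=a^2$. Hence $X(c)\preceq\Sigma'$.

Write $m=m(c-s)$. Since $\max_x\theta(x-m)e^{-\theta x}=e^{-1-\theta m}$,

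$$\frac d{ds}\Psi(X)=2\theta\,u^\top(X-mI)e^{-\theta X}u\le\frac2e\,e^{-\theta m}.$$

Integrating over $[0,c]$ gives

$$\Psi(\Sigma')-\Psi(\Sigma)\le\frac2e\,e^{-\theta a/2}\min\Big\{c,\frac1{\theta a^3}\Big\}.$$

For $a\le1/2$ we have $c\le a+a^2\le ae^a$. For $a>1/2$ we have $1/(\theta a^3)\le a$. In both cases the right side is at most $\frac2eae^{-\beta a}$. ∎

**Proof of Theorem 7** Draw $v_0$ uniformly from the unit sphere, so that $\Sigma_0=I/d$ and $R_T\ge\operatorname{tr}\Sigma_T$. By (2), $\Sigma_{t+1}\succeq(I-A_t)\Sigma_t(I-A_t)+A_t^2$. Jensen's inequality, Lemma 13 and the hypothesis with $s=\beta$ give

$$d\exp\Big(-\frac\theta d\operatorname{tr}\Sigma_T\Big)\le\Psi(\Sigma_T)\le de^{-\theta/d}+\frac{2\rho T}{e\beta}=de^{-\theta/d}+\frac de .$$

Taking logarithms,

$$\frac\theta d\operatorname{tr}\Sigma_T\ge1-\ln(1+e^{1-\theta/d})\ge1-e^{1-\theta/d}.\qquad∎$$

**Proof of Theorem 8** Put $\rho=d/L+\Delta_p$ and $\theta=2+4\rho T/d$, and draw $v_0$ as above. Implied constants below may depend on everything except $t$ and $T$. Let $\Sigma_t$ now be the second moment of $v_t$ conditional on the patterns. Then $\Sigma_{t+1}=\Phi_t(\Sigma_t)$, where

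$$\Phi_t(\Sigma)=(I-A_tz_tz_t^\top)\Sigma(I-z_tz_t^\top A_t)+A_tz_tz_t^\top A_t .$$

Choose $\alpha$ with $3/4<\alpha<\min\{\gamma,1\}$. Set $h=T^{-\alpha}$ and $t_1=\lceil T^{\alpha/\gamma}\rceil=o(T)$.

*Early iterations.* With $s=1+z_t^\top\Sigma z_t$ and $u=A_tz_t-\Sigma z_t/s$, completing the square gives, for $\Sigma\succ0$,

$$\Phi_t(\Sigma)=(\Sigma^{-1}+z_tz_t^\top)^{-1}+s\,uu^\top .$$

Hence $\Sigma_t^{-1}\preceq dI+\sum_{i<t}z_iz_i^\top$. Since $e^{-x}\le1/x$, we get $\mathbb E\Psi(\Sigma_{t_1})\le(d^2+dt_1)/\theta=o(1)$.

*Late iterations.* For $t\ge t_1$ we have $\|A_t\|=O(h)$. Let $\tilde\Sigma$ be $\Sigma_t$ with its eigenvalues capped at $h$. Then

$$\Sigma_{t+1}\succeq\Phi_t(\tilde\Sigma),\qquad\Psi(\tilde\Sigma)\le\Psi(\Sigma_t)+de^{-\theta h},\qquad\|\Phi_t(\tilde\Sigma)-\tilde\Sigma\|_F=O\big(h^2(1+\|z_t\|^4)\big).$$

Given the past patterns, the mean $\bar\Phi$ of $\Phi_t(\tilde\Sigma)$ is the right side of (2) evaluated at $\tilde\Sigma$. On the semidefinite cone, the second derivative of $\Psi$ in a direction $E$ is at most $\theta^2\|E\|_F^2$. Expanding around $\bar\Phi$, the conditional mean of $\Psi(\Phi_t(\tilde\Sigma))$ is therefore at most $\Psi(\bar\Phi)+O(\theta^2h^4)$. Lemma 13 and (3) now give

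$$\mathbb E\Psi(\Sigma_{t+1})\le\mathbb E\Psi(\Sigma_t)+\frac d{eT}+de^{-\theta h}+O(T^{2-4\alpha}).$$

The last two terms are $o(1/T)$. Summing over $t$ gives $\mathbb E\Psi(\Sigma_T)\le d/e+o(1)$. By Jensen's inequality, $R_T\ge\mathbb E\operatorname{tr}\Sigma_T\ge(1-o(1))\,d/\theta$. ∎

## References

A. Bordes, L. Bottou, and P. Gallinari. SGD-QN: Careful quasi-Newton stochastic gradient descent. *J. Machine Learning Research*, 10:1737–1754, 2009.

A. Bordes, L. Bottou, P. Gallinari, J. Chang, and S. A. Smith. Erratum: SGDQN is less careful than expected. *J. Machine Learning Research*, 11, 2010.

Z. Chen and J. J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Analysis and Applications*, 27, 2005.

K. L. Chung. On a stochastic approximation method. *Annals of Mathematical Statistics*, 25, 1954.

B. S. Cirel'son, I. A. Ibragimov, and V. N. Sudakov. Norms of Gaussian sample functions. In *Proc. Third Japan–USSR Symposium on Probability Theory*. Springer, 1976.

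V. Fabian. Asymptotically efficient stochastic approximation; the RM case. *Annals of Statistics*, 1, 1973.

R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. In *Adv. in Neural Information Processing Systems*, 2019.

A. Godichon-Baggioni, B. Portier, and G. Sallé. Complexity reduction in online stochastic Newton methods with potential O(Nd) total cost. arXiv:2602.05460, 2026.

P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

A. Guntuboyina and H. Leeb. Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electronic Communications in Probability*, 14, 2009.

A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265, 2023.

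V. R. Konda and J. N. Tsitsiklis. Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability*, 14, 2004.

R. Pan, H. Ye, and T. Zhang. Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. In *Proc. Intl. Conf. on Learning Representations*, 2022.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control and Optimization*, 30, 1992.

N. Schraudolph, J. Yu, and S. Günter. A stochastic quasi-Newton method for online convex optimization. In *Proc. Intl. Conf. on Artificial Intelligence and Statistics*, 2007.

S. Serra Capizzano and E. Tyrtyshnikov. Any circulant-like preconditioner for multilevel matrices is not superlinear. *SIAM J. Matrix Analysis and Applications*, 21, 2000.

L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *Mathematical Foundations of Computer Science*. Springer, 1977.

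S. Vary, T. Farghly, I. Kuzborskij, and P. Rebeschini. On-average stability of multipass preconditioned SGD and effective dimension. arXiv:2603.11989, 2026.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. American Mathematical Society*, 133, 1968.
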